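\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Exp}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GHL}{X^2_{\mathrm{GHL}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{prop*}{Proposition}
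\newtheorem{lemma}{Lemma}

\begin{document}
\title{\textbf{\Large The Generalized Hosmer--Lemeshow Test with Many Covariates and Many Groups: Sharp Conditions for the Chi-Squared Limit}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Summary}
{\small Surjanovic, Lockhart and Loughin proved a chi-squared null limit for their generalized Hosmer--Lemeshow (GHL) statistic. They fixed the number $d$ of regression parameters and the number $G$ of groups, and assumed that the rank of an estimated covariance matrix converges. We prove, under regularity conditions, that the same statistic keeps its chi-squared calibration whenever
\[
G=o(n)\qquad\text{and}\qquad d=o\big(\min\{n^{1/2}G^{1/4},\ nG^{-1/2}\}\big).
\]
The groups are formed from in-sample fitted values, the link need not be canonical, and the covariates need not be Gaussian. A logistic example shows that each of the three restrictions is sharp. We determine the rank for noncanonical links and for smooth designs. For canonical links, an explicit adjustment allows $d=o(n^{2/3})$ with $G$ fixed, and a normal limit covers groups of bounded size.

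\noindent\textit{Key Words:} data-dependent cells, diverging dimension, generalized linear model, Hosmer--Lemeshow test, local limit theorem}

\section{Introduction}

The test of \citet{hl} checks a logistic regression by sorting the observations on their fitted values and comparing observed with expected totals in groups. \citet{sll} extended it to a family of generalized linear models (GLMs) and gave the resulting GHL statistic a rigorous chi-squared limit. Their theorem keeps $d$ and $G$ fixed. Yet one motivation for their test is its behaviour in large models, and they suggest that a large $G$ may improve its power. The theorem also assumes that the rank of the estimated covariance matrix converges to the rank of its limit, a condition they support by simulation.

We show that the GHL test is valid when
\begin{equation}\label{rates}
\frac Gn\to0,\qquad \frac{d^2}{n\sqrt G}\to0,\qquad \frac{d^2G}{n^2}\to0,
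\end{equation}
and that it can fail when any one of these ratios has a positive limit. Thus ten groups support $d=o(n^{1/2})$ parameters, and a fixed model supports any $G=o(n)$. Adding groups first enlarges the admissible dimension, up to $d=o(n^{2/3})$ at $G\asymp n^{2/3}$, and then reduces it.

Section~\ref{sec:bg} reviews earlier work and fixes notation. Section~\ref{sec:methods} describes the statistics and the results, and Section~\ref{sec:disc} discusses their limits. The conditions and the Theorem are stated in the Appendix. The proofs are in the Supporting Information.

\section{Background and Notation}\label{sec:bg}

\citet{sll} use the weak convergence, due to \citet{sz}, of a residual process indexed by the fitted linear predictor. \citet{tz} extended such convergence to single-index models with $d^5=o(n)$. For a different process, indexed by the residuals, \citet{tgz} allow $d^3\log^4n=o(n)$. \citet{jsbs} test sparse high-dimensional GLMs with another statistic and a split sample.

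The closest work on growing $G$ is that of \citet{eke}. They obtain normal limits for the original Hosmer--Lemeshow statistic in logistic models of fixed dimension. Their theory covers groups based on fitted values if there is one continuous covariate, if the group size is much larger than $n^{1/2}\log n$, or if bins are split at random. For given cells, corrections to the moments of Pearson's statistic go back to \citet{mcc} and \citet{or}. The exponent $2/3$ appears in \citet{port} for likelihood ratio tests of a simple hypothesis. We know of no published limit theorem for the GHL statistic in which $d$ and $G$ both grow.

Our proof conditions on the estimator, which freezes the groups. \citet{mcc} conditions on the sufficient statistic for canonical links. We condition on a randomly perturbed root of the likelihood equations, an idea taken from \citet{bj}; the change of variables is also that of \citet{skov}. Here the perturbation is only a device of proof, and is too small to alter the groups. Fourier analysis of exponential families under many linear constraints was developed by \citet{bh}. The saddlepoint bound of \citet{kat} has relative error of order $d^2/n$, which may diverge under \eqref{rates}, so we estimate a ratio of two integrals in which the diverging factor cancels. We also use the fact that a determinant is affine in each rank-one update, familiar from \citet{mss}.

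The data $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$, with $X\in\reals^d$ and observed covariates $x_i$. The integers $d$ and $G$, the law of $X$, and the true parameter $\beta_0$ may depend on $n$. Under the null hypothesis, $Y$ given $X=x$ has density $\exp\{y\theta-b(\theta)\}$ with respect to a fixed measure, where $\theta=u(\beta_0^\top x)$. The inverse link is $m=b'\circ u$.

For a parameter value $\beta$, put
\[
\eta_i=\beta^\top x_i,\quad m_i=m(\eta_i),\quad \sigma_i^2=b''(u(\eta_i)),\quad u_i'=u'(\eta_i),\quad \eps_i=(Y_i-m_i)/\sigma_i .
\]
Let $\kappa_i$ and $\gamma_i$ be the third and fourth cumulants of $\eps_i$ in the model with parameter $\beta$. Let $J=\sum_i(\sigma_iu_i')^2x_ix_i^\top$, and let $U$ be the $n\times d$ matrix with rows $U_i^\top=\sigma_iu_i'x_i^\top J^{-1/2}$. The hat matrix $H=UU^\top$ projects onto the column space $\cS$ of $U$ and has diagonal $h$. Products of vectors, such as $\kappa h$, are componentwise. We write $\beta_n$ for the root of the likelihood equations near $\beta_0$, identified in Lemma~\ref{lem:est}. It is the maximum likelihood estimate whenever the log-likelihood is concave.

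\section{Methods and Test Statistics}\label{sec:methods}

\subsection{The GHL Statistic as a Projection}

Let $G^*$ be the $G\times n$ matrix of group indicators and put $Q=(I-H)\diag(\sigma)G^{*\top}$. With all quantities evaluated at $\beta_n$, the statistic of \citet{sll} is
\[
\GHL=S_n^\top\Sigma_n^+S_n,\qquad S_n=n^{-1/2}G^*\diag(\sigma)\eps,\qquad \Sigma_n=n^{-1}Q^\top Q .
\]
Let $\cC$ be the column space of $\diag(\sigma)G^{*\top}$. Let $P$ be the orthogonal projection onto $(I-H)\cC$, with diagonal $p$, so that $P+H$ projects onto $\cC+\cS$. The likelihood equations say that $H\eps=0$. Hence
\[
\GHL=\|P\eps\|^2,\qquad \nu:=\rank\Sigma_n=\rank P .
\]
We measure the influence of single observations by
\[
\tau=\frac1\nu\sum_{i=1}^np_i^2,\qquad\text{which satisfies}\qquad \nu/n\le\tau\le1 .
\]

\subsection{Dimensions for which the GHL Test is Valid}

Write $F_\nu$ for the $\chi^2_\nu$ distribution function. We call the test \emph{valid} if $F_\nu(\GHL)$ converges in distribution to the uniform law on $(0,1)$. The Theorem gives validity under the condition
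\begin{equation}\label{obs}
\Big(1+\frac{d^2}{n}\Big)\tau+\frac{d^2}{n\sqrt\nu}\xrightarrow{p}0 .
\end{equation}
The left side can be computed from the fit. Neither the groups, nor $\Sigma_n$, nor its rank need converge. Both \eqref{rates} and \eqref{obs} imply $d^3=o(n^2)$, because $\{d^2/(n\sqrt G)\}^2(d^2G/n^2)=d^6/n^4$.

We distinguish three types of link. Together they include every combination in the table of examples of \citet{sll}.
\begin{center}
\begin{tabular}{cll}
\hline
Type & Definition & Examples\\ \hline
1 & $u'$ constant (canonical) & normal--identity, Bernoulli--logit, Poisson--log\\
2 & $\eta u'(\eta)$ constant & Poisson--square root\\
3 & $1/u'$ not affine & Bernoulli--probit, cauchit or cloglog;\\
 & & gamma, inverse Gaussian or negative binomial--log\\ \hline
\end{tabular}
\end{center}
In the examples of type 3, $1/u'$ is analytic, positive and nonconstant on the real line, so it is affine on no interval.

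\subsection{Adjustments for Canonical Links}

The second restriction in \eqref{rates} comes from a bias in the residuals. For a canonical link it is removed by using
\[
X^2_{\rm adj}=\|P(\eps+\kappa h/2)\|^2 .
\]
The added term is the adjustment of the responses in \citet{firth}, here evaluated at $\beta_n$. The first and third restrictions come from changes in the variance and the mean of the statistic. All three effects appear in
\begin{gather*}
\mu_n=\nu+\tfrac14\|P(\kappa h)\|^2+B,\qquad B=\tfrac12\sum_ip_i\{\kappa_i[H(\kappa h)]_i-\gamma_ih_i\},\\
\varsigma_n^2=2\nu+\sum_i\gamma_ip_i^2-\|H(\kappa p)\|^2 .
\end{gather*}
These standardize $\GHL$ when $\nu\to\infty$ and the left side of \eqref{obs} is merely bounded. The variance has the form found for Pearson-type statistics by \citet{mcc} and \citet{eke}.

\section{Discussion}\label{sec:disc}

The restrictions \eqref{rates} are sharp for the class of models considered, though not for each member. In the normal linear model, for example, the chi-squared law is exact.

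Letting $d$ and $G$ grow requires quantitative conditions, and in fixed dimension these are not uniformly weaker than those of \citet{sll}. We assume a bounded linear predictor, as is implied by their compact-support condition. We also assume a bounded conditional density for one active covariate and, for integer responses with a canonical link, an aperiodicity condition. Our groups depend on the fit through an ordering, whereas they allow arbitrary consistent endpoints. For a canonical link with bounded $G$ and a non-smooth design, \eqref{obs} remains a hypothesis. We do not treat unknown dispersion, power, or finite-sample accuracy.

\section*{Appendix}

Below, $K$ is a constant not depending on $n$, and $\langle x\rangle$ is the distance from $x$ to the nearest integer. We abbreviate ``with probability tending to one'' to w.h.p.

\medskip\noindent\textbf{Condition (A)}\\
The family and the link do not depend on $n$. The dominating measure is absolutely continuous, or is carried by the integers and charges $0$ and $1$. There is a fixed compact interval $\cJ$ containing $\beta_0^\top X\pm1/K$ almost surely. Near $\cJ$, the function $u$ is real-analytic, has nonzero derivative, is of type 1, 2 or 3, and takes values in the interior of the natural parameter space.

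\medskip\noindent\textbf{Condition (B)}\\
$\Exp XX^\top=I$, $\|X\|^2\le Kd$, and $\Exp\exp\{(a^\top X)^2/K\}\le2$ for all unit vectors $a$. The first requirement is a normalization, since the statistics are invariant under linear changes of coordinates.

\medskip\noindent\textbf{Condition (C)}\\
For some unit vector $\mathbf e$ with $|\beta_0^\top\mathbf e|\ge1/K$, the conditional density of $\mathbf e^\top X$ given $(I-\mathbf e\mathbf e^\top)X$ exists and is at most $K$.

\medskip\noindent\textbf{Condition (D)}\\
This is required only for an integer response with a canonical link. Let $\cL=\{a:a^\top X\in\mathbb Z\text{ a.s.}\}$. For each $\delta>0$ there is $c_\delta>0$, not depending on $n$, such that $\Exp\langle a^\top X\rangle\ge c_\delta$ whenever $\dist(a,\cL)\ge\delta$.

\medskip\noindent\textbf{Condition (E)}\\
The $G$ groups are a measurable function of the covariates and of the joint ordering of $\eta_1,\dots,\eta_n$ and at most $n$ nonrandom cut points. At $\beta_n$ they are all nonempty w.h.p. This includes fixed endpoints and sample quantiles.

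\medskip
The groups are \emph{balanced} if w.h.p.\ each has at least $n/(KG)$ members. The design is \emph{smooth} if it has an intercept and $a^\top X$ has a density bounded by $K$ for every unit $a$ with $\Exp a^\top X=0$.

\begin{theorem*}
Suppose that the null hypothesis and conditions (A)--(E) hold, and that $d^3=o(n^2)$.
\begin{enumerate}[(a)]
\item If \eqref{obs} holds, the GHL test is valid.
\item Let the groups be balanced, with $G\ge2$. Suppose that $G\to\infty$, or the link is noncanonical, or the design is smooth. Then \eqref{rates} implies \eqref{obs}, and hence validity.
\item Let $G=o(n)$. Then w.h.p.\ $\nu=G$ for links of type 3, and $\nu=G-1$ for links of type 2 and for canonical links with a smooth design.
\item Let the link be canonical.
\begin{enumerate}[(i)]
\item If $(1+d^2/n)\tau\xrightarrow{p}0$, then $F_\nu(X^2_{\rm adj})$ is asymptotically uniform. For a smooth design and a fixed number $G\ge2$ of balanced groups, this holds for every $d=o(n^{2/3})$.
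\item If $\nu\xrightarrow{p}\infty$, the left side of \eqref{obs} is $O_P(1)$, and $\varsigma_n^2\ge\nu/K$ w.h.p., then $(\GHL-\mu_n)/\varsigma_n\xrightarrow{d}N(0,1)$.
\end{enumerate}
\item Consider logistic regression with an intercept and $d-1\ge1$ independent covariates, uniform on $[0,1/2]$, where the true linear predictor is the first covariate. Use $3\le G\le n$ groups, the $g$th ending at rank $\lfloor gn/G\rfloor$ of the fitted values. This model satisfies (A)--(E), with a smooth design and balanced groups. If one ratio in \eqref{rates} has a finite positive limit and the other two tend to zero, the GHL test is not valid. If $G$ is fixed and $d^2/n\to\infty$, then $\GHL\xrightarrow{p}\infty$.
\end{enumerate}
\end{theorem*}

\section{Supporting Information: Discussion and Proof of the Theorem}

We first verify condition (D) in common designs. We then reduce the Theorem to a Proposition on a conditional Laplace transform, and prove that Proposition. The lemmas used along the way come last.

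The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We put $A=1+d^2/n$. For a canonical link we rescale $\beta$ so that $u'=1$.

\subsection{Verifying Condition (D)}

Smooth designs satisfy (D); this is shown in the proof of Lemma~\ref{lem:aper}. For two further classes we use
\[
2\pi\Exp\langle a^\top X\rangle\ge1-|\Exp e^{2\pi\ii a^\top X}| .
\]

Suppose that $X$ has a fixed law and consists, before normalization, of integer covariates and of covariates with a joint density given those. Then $\Exp\langle a^\top X\rangle$ is continuous in $a$, vanishes only on $\cL$, and is periodic in the coefficients of the integer covariates. By the Riemann--Lebesgue lemma it stays away from zero as the other coefficients diverge. Compactness gives (D).

Suppose instead that $d$ is arbitrary, there is an intercept, and the other covariates are independent and bounded by $K$. Let each have a density bounded by $K$, or be binary with both probabilities at least $1/K$. After subtracting an element of $\cL$ from $a$, we may assume that $\Exp a^\top X$ and the coefficients of the binary covariates lie in $[-1/2,1/2]$. Independence then gives $|\Exp e^{2\pi\ii a^\top X}|\le\exp\{-c\min(1,\Var a^\top X)\}$, which settles the case $\Var a^\top X\ge\delta^2/16$. Otherwise $|\Exp a^\top X|\ge3\delta/4$, and so $\Exp\langle a^\top X\rangle\ge\delta/2$.

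\subsection{Conditioning on the Estimator}\label{sec:cond}

The score is $T(\beta)=\sum_iu_i'x_i(Y_i-m_i)=J^{1/2}U^\top\eps$. Put $\ell_i=u''(\eta_i)/\{\sigma_i(u_i')^2\}$ and $M(\zeta)=\sum_i\ell_i\zeta_iU_iU_i^\top$ for $\zeta\in\mathbb C^n$. Then
\[
-\nabla T(\beta)=J^{1/2}\{I-M(\eps)\}J^{1/2}.
\]
Write $\Delta=\beta-\beta_0$. For a small constant $c_*\le1/K$ and a large constant $L$, define
\begin{gather*}
\cN=\{\beta:\max_i|x_i^\top\Delta|\le c_*\},\qquad \cO=\{\beta:\|\Delta\|\le n^{-1/8}\},\\
\cB=\Big\{\beta:\sum_i(x_i^\top\Delta)^4\le Ld^2/n,\ \sum_i(x_i^\top\Delta)^8\le Ld^3/n^2\Big\}.
\end{gather*}
We let $n\to\infty$ first and then $L\to\infty$. Constants written $C_L$, and those in $O(\cdot)$, may depend on $L$; the constants $c,C$ do not. Let $\cT$ be the event $\max_i|Y_i|\le\log^2n$. Let $\cY\subset\cT$ be the event that, in addition, $-\nabla T\succeq cnI$ throughout $\cN$, with $c$ as in Lemma~\ref{lem:est}.

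We condition on the covariates. We may assume that they satisfy the conclusions of Lemmas~\ref{lem:design} and \ref{lem:aper}, and of Lemma~\ref{lem:rank} where it applies, with the convergence in Lemma~\ref{lem:design}(iii) at a deterministic rate. On $\cB$ we have $\sum_i(x_i^\top\Delta)^2\le\sqrt L\,d$, so $\cB\subset\cN\cap\cO$ for large $n$. On $\cN$ the eigenvalues of $J/n$ lie in $[c,C]$, and
\begin{equation}\label{M}
h_i\le Cd/n,\qquad \|M(\zeta)\|\le C\|\zeta\|_\infty,\qquad \|M(\zeta)\|_F^2\le C(d/n)\|\zeta\|^2 .
\end{equation}
The last bound follows from $\sum_jH_{ij}^2=h_i$. Lemma~\ref{lem:design}(ii) gives, for $t\in\reals^d$,
\begin{equation}\label{four}
\sum_i\min\{(Ut)_i^2,(Ut)_i^4\}\le C\,\frac{d\|t\|^2+\|t\|^4}{n},\qquad \sum_i(Ut)_i^4\le C\,\frac{n+d^2}{n^2}\|t\|^4 .
\end{equation}

\medskip\noindent\textbf{A small perturbation}\\
Let $\xi\in\reals^d$ be independent of the data and have independent coordinates, each a sum of $n$ independent uniform variables on $[-n^{-7},n^{-7}]$. Its density $\rho$ has Fourier transform $\hat\rho(a)=\prod_j\{\sin(n^{-7}a_j)/(n^{-7}a_j)\}^n$. Hence, for large $n$,
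\begin{equation}\label{kernel}
\sup\rho+\int|\hat\rho|\le n^{Cd},\qquad \int_{\|a\|_\infty>n^8}|\hat\rho|\le e^{-n}.
\end{equation}
On $\cY$, let $\tilde\beta\in\cN$ solve $T(\tilde\beta)=\xi$. By Lemma~\ref{lem:est}, we may assume that $\beta_n$ and $\tilde\beta$ exist and lie in $\cB$. Strong concavity gives $\max_i|x_i^\top(\tilde\beta-\beta_n)|\le n^{-6}$. By Lemma~\ref{lem:est}(iii), the two roots give the same groups w.h.p.

Between the two roots, $H$ and $P$ change by $O(n^{-5})$ in operator norm. This is clear for $H$. For a canonical link, $\cC+\cS$ is the image of a fixed space under $\diag(\sigma)$, which gives the claim for $P+H$. For other links we need the claim only under \eqref{obs}, where $G\le\nu+d=o(n)$. Lemma~\ref{lem:rank} then gives a basis matrix of $\cC+\cS$ with smallest singular value at least $c/G$. It consists of the normalized group vectors and the vectors $n^{-1/2}(\sigma_iu_i'a^\top x_i)_i$, with $a$ in an orthonormal basis of the space $\cE$ of that lemma. This matrix changes by $O(n^{-6})$, which proves the claim.

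Thus $\nu$ is unchanged, while $\|P\eps\|^2$, $X^2_{\rm adj}$, $A\tau$, $\mu_n$ and $\varsigma_n^2$ change by $o(1)$. We may therefore evaluate them at $\tilde\beta$.

\medskip\noindent\textbf{The conditional law}\\
Fix $\beta\in\cB$, and let $\Exp_\beta$ refer to the model with parameter $\beta$. Relative to this model, the true law of the responses has density $e^{\vartheta^\top\eps}/\Exp_\beta e^{\vartheta^\top\eps}$, where
\[
\vartheta_i=\sigma_i\{u(\beta_0^\top x_i)-u(\eta_i)\}=-\sigma_iu_i'x_i^\top\Delta+r_i^0,\qquad |r_i^0|\le C(x_i^\top\Delta)^2 .
\]
The normalizing constant lies in $[1,e^{C_Ld}]$. Define
\[
r=r^0+H(\ell h+\kappa h/2-r^0),\qquad q=r-\ell h-\kappa h/2 .
\]
The definition of $\cB$, with \eqref{M} and \eqref{four}, gives
\begin{equation}\label{r}
Hq=0,\qquad \|r\|^2+\|q\|^2\le C_Ld^2/n,\qquad \sum_ir_i^4\to0 .
\end{equation}
For a canonical link, $\ell=r^0=0$, so $r=H(\kappa h)/2$ and $Pq=-P(\kappa h)/2$.

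Let $\rho_\beta$ be the density of $J^{-1/2}\xi$, which is supported in the ball of radius $n^{-5}$. The vector $\vartheta-r$ lies in $\cS$ and has norm $O(\sqrt d)$. Hence $(\vartheta-r)^\top\eps=O(n^{-4})$ whenever $\rho_\beta(U^\top\eps)>0$. Put
\[
Z(w)=\Exp_\beta\big[1_{\cY}\,e^{(r+\ii w)^\top\eps}\det\{I-M(\eps)\}\,\rho_\beta(U^\top\eps)\big],\qquad w\in\reals^n .
\]
On $\cY$ the determinant is positive, so $|Z(w)|\le Z(0)$. Also $T$ is injective on $\cN$, so we may change variables from $\xi$ to $\tilde\beta$. This has two consequences.

First, the density of $\tilde\beta$ on $\cY$ is at most $n^{Cd}Z(0)$. Call $\beta\in\cB$ \emph{typical} if $Z(0)\ge\exp(-n^{0.68})$. Since $d\log n=o(n^{0.68})$ and $\cB$ has volume at most one, the atypical points have probability $o(1)$.

Second, let $\Exp^*$ denote expectation given the covariates, $\cY$, and $\tilde\beta=\beta$. Under $\Exp^*$ the matrix $P$ is nonrandom. The law of $\eps$ has density $1+O(n^{-4})$ with respect to the law whose characteristic function is $Z(w)/Z(0)$.

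\begin{prop*}
There is $s_0>0$, not depending on $L$, with the following property. Consider a sequence of designs and typical points $\beta$ along which $\nu\ge1$, $A\tau=O(1)$ and $\max_ip_i/\sqrt\nu\to0$. For fixed $s\in(0,s_0]$, put $\lambda=s/\sqrt\nu$, $\bar\lambda=\lambda/(1+\lambda)$ and $\Gamma=H+\bar\lambda P$. Then, for $q^\circ\in\{0,q\}$,
\begin{equation}\label{laplace}
(1+\lambda)^{\nu/2}\Exp^*\exp\{-\lambda\|P(\eps-q^\circ)\|^2/2\}=e^{D-V/2}+o(1),
\end{equation}
where $V=\|\Gamma^{1/2}(q-q^\circ-\bar\lambda\kappa p/2)\|^2$ and $D=O(\sqrt{A\tau})+o(1)$. For a canonical link,
\begin{equation}\label{D}
D=-\frac{\bar\lambda}{2}B+\frac{\bar\lambda^2}{8}\sum_i\gamma_ip_i^2+o(1).
\end{equation}
\end{prop*}

\subsection{Proof of the Theorem}

We use the continuity theorem of \citet{mrs}: if moment generating functions converge on some open interval to the moment generating function of a random variable, then convergence in distribution follows. The interval need not contain zero. Since the Proposition holds along every sequence, conclusions drawn from it hold uniformly and may be integrated over $\tilde\beta$ and the design.

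\medskip\noindent\textbf{Parts (a) and (d)}\\
Note that $\max_ip_i/\sqrt\nu\le\min(\sqrt\tau,\nu^{-1/2})$. Under \eqref{obs}, take $q^\circ=0$. Then $D\to0$, and $V\le2\lambda\|q\|^2+C\tau\to0$ by \eqref{r}. So the left side of \eqref{laplace} tends to one. Along a subsequence with constant $\nu$, this gives the limit $\chi^2_\nu$. Along a subsequence with $\nu\to\infty$, it gives
\[
\Exp^*\exp\{-s(\|P\eps\|^2-\nu)/(2\sqrt\nu)\}\to e^{s^2/4},
\]
which is also the limit for a $\chi^2_\nu$ variable. In both cases the Kolmogorov distance to $\chi^2_\nu$ tends to zero. This proves (a).

With $q^\circ=q$ we have $V\le C\tau$, and the same argument proves the first assertion of (d)(i). The second follows from the bound $\tau\le Cd/n$ obtained below.

In (d)(ii), $\lambda\to0$, while $\lambda\|q\|^2$, $\lambda B$ and $\lambda\|p\|$ are bounded. Hence $V=\lambda\|Pq\|^2+\lambda^2\|H(\kappa p)\|^2/4+o(1)$. By \eqref{laplace} and \eqref{D},
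\[
\log\Exp^*\exp\{-\lambda(\|P\eps\|^2-\mu_n)/2\}=\lambda^2\varsigma_n^2/8+o(1).
\]
Apply the continuity theorem along subsequences on which $\varsigma_n^2/\nu$ converges.

\medskip\noindent\textbf{Parts (b) and (c)}\\
Part (c) follows from Lemma~\ref{lem:rank}, since $\nu=\dim(\cC+\cS)-d$.

For (b), let $\Pi$ project onto $\cC$. Balance gives $\Pi_{ii}\le CG/n$. Choose an orthonormal basis $f_1,\dots,f_G$ of $\cC$ consisting of eigenvectors of $\Pi H\Pi$, with eigenvalues $\omega_k$. Then
\begin{equation}\label{lev}
p_i=\sum_{k:\,\omega_k<1}\frac{[(I-H)f_k]_i^2}{1-\omega_k},\qquad \sum_k[(I-H)f_k]_i^2\le2(\Pi_{ii}+h_i)\le C\,\frac{G+d}{n}.
\end{equation}
Let $N$ be the number of $\omega_k$ exceeding $1/2$, and let $n_g$ be the group sizes. Applying Lemma~\ref{lem:design}(i) to each group gives
\[
N\le2\tr(\Pi H)\le\frac Cn\sum_g\{d+n_g\log(en/n_g)\}\le C(Gd/n+\log G).
\]
Splitting the first sum in \eqref{lev} at $\omega_k=1/2$, we obtain
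\begin{equation}\label{split}
p=p'+p'',\qquad 0\le p_i'\le C(G+d)/n,\qquad 0\le p_i''\le1,\qquad \sum_ip_i''\le N .
\end{equation}
Also $G-N\le\nu\le G$. If $G\to\infty$, it follows that $\nu/G\to1$ and
\begin{equation}\label{Atau}
A\tau\le CA\Big(\frac{G+d}n+\frac{\log G}G\Big)\le C\Big(\frac Gn+\frac{d^2G}{n^2}+\frac{d^2}{n\sqrt G}\,\frac{\log G}{\sqrt G}\Big)+o(1).
\end{equation}

Now let $G$ be bounded, so that Lemma~\ref{lem:rank} applies. It gives $\cS=\cS_\cE\oplus(\cC\cap\cS)$, with the angle between $\cC$ and $\cS_\cE$ bounded below. Thus a unit vector of $\cC$ orthogonal to $\cC\cap\cS$ has distance at least $c$ from $\cS$. Every nonzero $1-\omega_k$ is therefore at least $c$. By \eqref{lev}, $\tau\le\max_ip_i\le Cd/n$, so $A\tau\to0$. Also $\nu\ge G-1\ge1$. Passing to subsequences proves (b).

\medskip\noindent\textbf{Remark:} For fixed $d$ and $G$ and balanced groups, the nonzero eigenvalues of $\Sigma_n$ are comparable to the nonzero $1-\omega_k$. When $\Sigma_n$ converges, the rank condition of \citet{sll} says that these stay away from zero. It therefore implies \eqref{obs} if $\nu\ge1$. The last paragraph verifies it, for any balanced grouping rule, whenever Lemma~\ref{lem:rank} applies.

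\medskip\noindent\textbf{Part (e)}\\
The design is smooth, because a log-concave density with unit variance is bounded by one. The other conditions are immediate. Write $W$ for the first covariate, $v=m(1-m)$, and $\bar v=\Exp v(W)$. On $[0,1/2]$ we have $0.235\le v\le0.25$. On $\cB$ we have $\max_i|\eta_i-W_i|\to0$. Hence, for large $n$,
\[
\kappa_i^2=1/v(\eta_i)-4\le0.3,\qquad \gamma_i=\kappa_i^2-2\le-1.7 .
\]
The bounds above, with $\tau\le1$ in Case 1 below, show that the Proposition applies.

We show that $D-V/2\le-c$ w.h.p.\ in each case, with $s=s_0$ and $q^\circ=0$. This suffices. Indeed, validity would make $(1+\lambda)^{\nu/2}\exp(-\lambda\GHL/2)$ converge in law, along a subsequence, to a variable with mean one. But its expectation over events of probability arbitrarily close to one would be at most $e^{-c}+o(1)$, contrary to Fatou's lemma.

When $d\to\infty$ we use the estimate
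\begin{equation}\label{hflat}
\sum_i\{h_i-v(W_i)d/(n\bar v)\}^2=o_P(d^2/n),
\end{equation}
which holds uniformly on $\cB$. To see this, take $\bar J$ and $\Omega$ from the proof of Lemma~\ref{lem:design}. Apart from a $2\times2$ block, $\bar J=\bar vI$, so $X^\top\bar J^{-1}X=d/\bar v+O(\sqrt d)$ in $L^2$. Moreover $\sum_i(x_i^\top\Omega x_i/n)^2\le C(d/n)\|\Omega\|_F^2=o_P(d^2/n)$.

\emph{Case 1: $G/n$ has a positive limit.} Then $d^2=o(n)$, so $\lambda|B|\le C\lambda\|p\|\|h\|\to0$. Also $\tau\ge(G-d)/n\ge c$. By \eqref{D}, $D\le-c$.

\emph{Case 2: $d^2/(n\sqrt G)$ has a positive limit.} Here $A\tau\to0$, so it is enough to prove $\|P(\kappa h)\|^2\ge cd^2/n$. Let $\phi$ be the residual of the function $1-2m$ after its least squares regression on $(1,W)$ with weight $v(W)$. Put $f=(\sigma_i\phi(W_i))_i$. By \eqref{hflat} and $P\cS=\{0\}$,
\[
P(\kappa h)=\frac d{n\bar v}Pf+o_P(d/\sqrt n).
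\]
The vectors $v(W_i)\phi(W_i)X_i$ are centred, with mean squared norm $O(d)$. Replacing $v(W_i)$ by $\sigma_i^2$ changes their sum by $o(n)$. Hence $\|Hf\|=o_P(\sqrt n)$.

Let $f^{(g)}\in\cC$ equal $\sigma_i$ on the first $g$ groups and zero elsewhere. Taking the inner product of $f$ with $(I-H)f^{(g)}$, which lies in the range of $P$, gives
\[
n^{-1/2}\|Pf\|\ge|\Phi(g/G)|-o_P(1),\qquad \Phi(x)=\Exp\{v(W)\phi(W)1(W\le x/2)\}.
\]
The function $\phi$ is strictly convex and orthogonal to linear functions, so its signs are $+,-,+$. Since $\Phi(0)=\Phi(1)=0$, the function $\Phi$ has exactly one zero in $(0,1)$. It is therefore bounded away from zero on $[1/5,1/3]$ or on $[2/3,4/5]$. Each interval contains a multiple of $1/G$ when $G\ge3$. This proves the bound.

If $G$ is fixed and $d^2/n\to\infty$, the same bound gives $V\to\infty$. The Laplace transform then tends to zero, so $\GHL\xrightarrow{p}\infty$.

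\emph{Case 3: $d^2G/n^2$ has a positive limit.} The other two conditions give $d\to\infty$, $G/n^{2/3}\to\infty$ and $d=o(G)$. Thus $N=o(G^2/n)$. The matrix $P+H-\Pi$ is a projection of rank at most $d$, so $\sum_i|p_i-\Pi_{ii}|\le2d$. The groups are consecutive in $\eta$ and have sizes $n/G+O(1)$, so $\sum_i|\Pi_{ii}-G/n|\le C+G^2/n=o(G)$. With \eqref{split}, these bounds give $\sum_i(p_i-G/n)^2=o(G^2/n)$. Therefore
\[
2B=\frac Gn\Big\{\kappa^\top H(\kappa h)-\sum_i\gamma_ih_i+o(d)\Big\}.
\]
Here $-\sum_i\gamma_ih_i\ge1.7d$, while $|\kappa^\top H(\kappa h)|\le0.3\sqrt n\|h\|\le0.33d$ w.h.p.\ by \eqref{hflat}. Hence $\bar\lambda B\ge c$, and $D\le-c$ by \eqref{D}. \hfill$\bullet$

\subsection{Proof of the Proposition}

Put $\bar p_i=p_i/\sqrt\nu$. Then $\sum\bar p_i^2=\tau\le1$, $\sum\bar p_i^3\to0$, and $(d/n)\sqrt\nu\le\sqrt{A\tau}$. Let
\[
\Lambda_i(\zeta)=\log\Exp_\beta\{e^{\zeta\eps_i}1(|Y_i|\le\log^2n)\}.
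\]
On a fixed complex disc $|\zeta|\le2c_2$ this function is analytic, and
\[
\Lambda_i(\zeta)=\zeta^2/2+\kappa_i\zeta^3/6+\gamma_i\zeta^4/24+O(|\zeta|^5)+O(n^{-10}),
\]
with the corresponding expansions for its derivatives. The truncation errors $O(n^{-10})$ contribute $o(1)$ to every sum below, and we omit them. We choose small constants $c_0$, $c_1$ and $s_0$, in that order, none depending on $L$.

\medskip\noindent\textbf{Step 1: Fourier inversion}\\
For $z\in\reals^n$ define
\[
\Psi(z)=\Exp_\beta\big[1_\cT\,e^{(r+\ii z)^\top\eps}\det\{I-M(\eps)\}\big].
\]
On $\cT$ the determinant has modulus at most $n^d$. By \eqref{kernel} and Lemma~\ref{lem:est}(i), replacing $\cY$ by $\cT$ in $Z(w)$ changes it by at most $n^{Cd}\exp(-n^{3/4})$. Hence
\[
Z(w)=(2\pi)^{-d}\int\Psi(Ut+w)\hat\rho_\beta(t)\,dt+O(e^{-n^{0.7}}),\qquad \hat\rho_\beta(t)=\hat\rho(J^{-1/2}t).
\]
Take $\cL_\beta$ from Lemma~\ref{lem:aper} and put $\cL^*=2\pi J^{1/2}\cL_\beta$. For small $c_0$, the balls of radius $\sqrt{c_0n}$ about the points of $\cL^*$ are disjoint. We claim that the integral outside these balls is $O(e^{-cn})$ when $\|w\|_\infty\le c_1$.

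Expand the determinant as $\sum_{|S|\le d}\det(H_{SS})\prod_{i\in S}(-\ell_i\eps_i)$, where the minors are nonnegative and sum to $2^d$. Each term has an expectation that factors over $i$. This gives $|\Psi|\le C^d$ everywhere, so \eqref{kernel} disposes of the region $\|J^{-1/2}t\|_\infty>n^8$.

For the remaining $t$, Lemma~\ref{lem:aper} applies to $a=J^{-1/2}t/(2\pi)$ with $\delta=c\sqrt{c_0}$. The frequency of $Y_i$ in the $i$th factor is $2\pi u_i'a^\top x_i+w_i/\sigma_i$. For small $c_1$, at least $cn$ of these frequencies are bounded away from $2\pi\mathbb Z$ in the integer case, and from zero in the continuous case. At such a frequency, the characteristic function of the tilted, truncated law of $Y_i$ has modulus at most $1-c$. In the integer case this holds because $0$ and $1$ have probabilities bounded below. In the continuous case it follows from the Riemann--Lebesgue lemma and compactness of the family of densities in $L^1$. Thus $|\Psi(Ut+w)|\le C^d(1-c)^{cn-d}$, and \eqref{kernel} proves the claim.

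For $t^*\in\cL^*$ we have $\Psi(z+Ut^*)=e^{-\ii x_0^\top t^*}\Psi(z)$, where $x_0=\sum_iU_im_i/\sigma_i$. Summing over the balls gives, for $\|w\|_\infty\le c_1$,
\begin{equation}\label{period}
Z(w)=(2\pi)^{-d}\int_{\|t\|^2\le c_0n}\Psi(Ut+w)k(t)\,dt+O(e^{-n^{0.7}}),\qquad k(t)=\sum_{t^*\in\cL^*}e^{-\ii x_0^\top t^*}\hat\rho_\beta(t+t^*).
\end{equation}
The series converges absolutely. By Fej\'er summation, $k(t)$ is a limit of integrals $\int e^{-\ii t^\top x}\varphi_j(x+x_0)\rho_\beta(x)\,dx$ with $\varphi_j\ge0$. Since $\rho_\beta$ is supported in $\|x\|\le n^{-5}$, we get $k(0)\ge0$ and $|k(t)-k(0)|\le n^{-4}k(0)$ on the domain of integration.

\medskip\noindent\textbf{Step 2: A formula and a bound for $\Psi$}\\
The determinant is affine in each $\eps_i$. By independence, for $\|z\|_\infty\le c_2$,
\begin{equation}\label{exact}
\Psi(z)=\exp\Big\{\sum_i\Lambda_i(r_i+\ii z_i)\Big\}\det\{I-M(\zeta)\},\qquad \zeta_i=\Lambda_i'(r_i+\ii z_i).
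\end{equation}
We claim that, for every $z\in\reals^n$,
\begin{equation}\label{env}
|\Psi(z)|e^{\|z\|^2/2}\le\exp\Big\{C_LA+C(d/n)\|z\|^2+C\sum_i\min(z_i^2,z_i^4)\Big\}.
\end{equation}
Integrate out the coordinates with $|z_i|\le c_2$ as in \eqref{exact}. For these,
\[
\re\Lambda_i(r_i+\ii z_i)\le-z_i^2/2+C(r_i^2+z_i^4),\qquad |\re\zeta_i|+|\zeta_i|^2\le C(|r_i|+z_i^2).
\]
For the other coordinates, extract the factors $e^{\Lambda_i(r_i)}\le e^{Cr_i^2}$ and apply the Cauchy--Schwarz inequality under the tilted product law. The squared modulus of the determinant has degree at most two in each variable. Its mean is therefore unchanged if each $\eps_i$ is replaced by a two-point variable, equal to the mean plus or minus the standard deviation. So we obtain an upper bound by substituting suitable real numbers $\zeta_i\in[-C,C]$ for these $\eps_i$. Such numbers also satisfy the second inequality above, because $|z_i|>c_2$.

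Finally, applying $\log x\le x-1$ to the squared singular values gives $|\det(I-M)|\le\exp(-\re\tr M+\|M\|_F^2/2)$. Now \eqref{env} follows from \eqref{M}, $\tr M(\zeta)=\sum\ell_ih_i\zeta_i$, and $\sum|r_i|\le C_Ld$.

\medskip\noindent\textbf{Step 3: Reduction to a Gaussian integral over a convex set}\\
If $w\sim N(0,\lambda P)$, then $\exp(-\lambda\|Px\|^2/2)=\Exp e^{\ii w^\top x}$. Up to a factor $1+o(1)$, the left side of \eqref{laplace} is thus
\[
(1+\lambda)^{\nu/2}\Exp\{e^{-\ii w^\top q^\circ}Z(w)\}/Z(0).
\]
Since $|Z(w)|\le Z(0)$ and $p_i\le1$, the event $\|w\|_\infty>c_1$ contributes at most
\[
e^{s\sqrt\nu/2}\sum_i2e^{-c_1^2/(2\lambda p_i)}\le C\exp\Big\{\frac{s\sqrt\nu}2-\frac{c_1^2\sqrt\nu}{4s}\Big\}\sum_i\bar p_i^3 .
\]
This tends to zero if $s_0^2\le c_1^2/2$. On the complementary event we use \eqref{period}. Its error is negligible, because $\beta$ is typical and $(1+\lambda)^{\nu/2}\le e^{\sqrt n}$.

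From now on, let $t\sim N(0,I_d)$ and $w\sim N(0,\bar\lambda P)$ be independent, and put $z=Ut+w\sim N(0,\Gamma)$. Note that $\|z\|^2=\|t\|^2+\|w\|^2$. After this change of Gaussian density, the quantity to be evaluated is
\begin{equation}\label{main}
\frac{(2\pi)^{-d/2}}{Z(0)}\Exp\Big[1(\|t\|^2\le c_0n,\ \|w\|_\infty\le c_1)\,\Psi(z)e^{\|z\|^2/2-\ii z^\top q^\circ}k(t)\Big]+o(1).
\end{equation}
For $s=0$, \eqref{period} shows that this expression equals one.

Let $\cD=\{\|t\|^2\le c_0n,\ \|Ut\|_\infty\le c_1,\ \|w\|_\infty\le c_1\}$. This is a product of two symmetric convex sets. We have $\Pr(\|Ut\|_\infty>c_1)\le2ne^{-cn/d}$, and $\Pr(\cD)\to1$. By \eqref{env} and \eqref{four}, the integrand in \eqref{main} is at most
\[
2k(0)e^{C_LA}\exp\{C(d\|t\|^2+\|t\|^4)/n\}\,e^{Cf_0(w)},\qquad f_0(w)=(d/n)\|w\|^2+\sum_iw_i^4 .
\]
On $\|w\|_\infty\le c_1$ we have $\|\nabla f_0\|^2\le C(d/n+c_1^2)f_0$, and $\Exp f_0=O(1)$. By Lemma~\ref{lem:gauss}, the last factor has bounded mean over this set if $c_1$ is small.

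The square of the factor involving $t$ is at most $e^{CA}$ for $\|t\|^2\le16d$. It is at most $e^{\|t\|^2/8}$ for $16d<\|t\|^2\le c_0n$ if $c_0$ is small, and $\Exp e^{\|t\|^2/8}1(\|t\|^2>16d)\le e^{-2d}2^{d/2}$. By the Cauchy--Schwarz inequality, the complement of $\cD$ contributes at most
\begin{equation}\label{outside}
k(0)\sqrt n\exp(C_LA-cn/d)
\end{equation}
to the expectation in \eqref{main}. Here $A+\log n=o(n/d)$, because $d^3=o(n^2)$.

\medskip\noindent\textbf{Step 4: Concentration of the remainder}\\
On $\cD$ we have $\|M(\zeta)\|\le1/2$ for small $c_1$. So \eqref{exact} gives $\Psi(z)e^{\|z\|^2/2}=e^{\ii\Theta(z)+R(z)}$, where
\begin{align*}
\Theta(z)&=(r-\ell h)^\top z-\tfrac16\sum_i\kappa_iz_i^3,\\
R(z)&=\sum_i\Lambda_i(r_i+\ii z_i)+\tr\log\{I-M(\zeta)\}+\|z\|^2/2-\ii\Theta(z).
\end{align*}
Differentiation gives
\[
\partial_iR=\big\{\ii\zeta_i+z_i-\ii r_i+\tfrac{\ii}{2}\kappa_iz_i^2\big\}+\ii\ell_i\big\{h_i-\Lambda_i''(r_i+\ii z_i)\,U_i^\top(I-M(\zeta))^{-1}U_i\big\}.
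\]
The first brace is $O(r_i^2+|r_iz_i|+|z_i|^3)$. With $M_1=(I-M(\zeta))^{-1}-I$, the second is $O\{h_i(|r_i|+|z_i|)+|U_i^\top M_1U_i|\}$. Also $\sum_i|U_i^\top M_1U_i|^2\le(\max_ih_i)\|M_1\|_F^2$. By \eqref{M}, $\|\nabla R\|^2\le Cf_1$, where
\[
f_1(z)=\sum_i(r_i^4+r_i^2z_i^2+z_i^6)+(d/n)^2(\|r\|^2+\|z\|^2).
\]
Since $\Var z_i\le h_i+\bar p_i$, \eqref{r} gives
\[
\Exp f_1\le C_L\Big\{\Big(\sum_ir_i^4\Big)^{1/2}+\frac{d^3}{n^2}+\sum_i\bar p_i^3+\frac dn\sqrt{A\tau}\Big\}\to0 .
\]
Moreover $\|\nabla f_1\|^2\le C\{c_1^4+o(1)\}f_1$ on $\cD$.

Write $\Exp_\cD$ for expectation given $\cD$. The vector $z$ is a linear contraction of a standard Gaussian vector, so Lemma~\ref{lem:gauss} applies. For small $c_1$ it gives
\[
\Exp_\cD|R-\Exp_\cD R|^2\to0,\qquad \Exp_\cD|e^{R-\Exp_\cD R}|^2\le\Exp_\cD e^{Cf_1}\le e^{2C\Exp_\cD f_1}\to1 .
\]
By uniform integrability,
\begin{equation}\label{conc}
\Exp_\cD|e^{R-\Exp_\cD R}-1|\to0 .
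\end{equation}

\medskip\noindent\textbf{Step 5: The mean of the remainder}\\
Put $R_0=\Exp_\cD R(Ut)$ and $D=\Exp_\cD R(z)-R_0$. Both are real, since $R(-z)=\overline{R(z)}$. The number $R_0$ does not depend on $s$. Taylor expansion and \eqref{M} give
\[
|R(z)|\le C\sum_i\{r_i^2+z_i^4+(d/n)(|r_i|+z_i^2)\},
\]
so $|R_0|\le C_LA$. Hence \eqref{outside} is $o(k(0)e^{R_0})$.

By the symmetry of $w$,
\[
D=\Exp_\cD\int_0^1(1-x)\,w^\top\nabla^2R(Ut+xw)\,w\,dx .
\]
The second derivative of $\tr\log(I-M)$ in the direction $w$ is $-\tr\{(I-M)^{-1}\ddot M\}-\tr[\{(I-M)^{-1}\dot M\}^2]$, where dots denote derivatives in that direction. By \eqref{M} it is $O\{(d/n)\|w\|^2\}$, and it vanishes for a canonical link. The rest of $\nabla^2R(z)$ is diagonal, with entries
\begin{equation}\label{hess}
1+\ii\kappa_iz_i-\Lambda_i''(r_i+\ii z_i)=-\kappa_ir_i+\gamma_iz_i^2/2+O(r_i^2+|r_iz_i|+|z_i|^3).
\end{equation}
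It follows that $|D|\le C\sum_i(|r_i|+d/n+\bar p_i)\bar p_i\le C_L\sqrt{A\tau}$.

The error term in \eqref{hess} contributes $O\{(\tau\Exp f_1)^{1/2}\}=o(1)$ to $D$. The main terms give a polynomial in $(t,w)$ with bounded $L^2$ norm, so removing the conditioning on $\cD$ changes its mean by $o(1)$. For a canonical link we obtain
\[
D=\frac{\bar\lambda}2\sum_ip_i(\gamma_ih_i/2-\kappa_ir_i)+\frac{\bar\lambda^2}8\sum_i\gamma_ip_i^2+o(1).
\]
This is \eqref{D}, because $r=H(\kappa h)/2$.

\medskip\noindent\textbf{Step 6: The phase}\\
Since $\Gamma_{ii}=h_i+\bar\lambda p_i$,
\[
\Theta(z)-z^\top q^\circ=(q-q^\circ-\bar\lambda\kappa p/2)^\top z-\tfrac16\sum_i\kappa_i(z_i^3-3\Gamma_{ii}z_i).
\]
The first term has law $N(0,V)$. The second has mean square
\[
\tfrac16\sum_{i,j}\kappa_i\kappa_j\Gamma_{ij}^3\le C\sum_{i,j}|H_{ij}|^3+C\lambda^3\nu\max_ip_i,
\]
which tends to zero by Lemma~\ref{lem:design}(iii) and $\max_i\bar p_i\to0$. Together with \eqref{conc}, this shows that the expectation in \eqref{main} is $k(0)e^{R_0}\{e^{D-V/2}+o(1)\}$. The case $s=0$ gives $(2\pi)^{-d/2}k(0)e^{R_0}/Z(0)\to1$, and \eqref{laplace} follows. \hfill$\bullet$

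\subsection{Supporting Lemmas}

The assumptions of the Theorem remain in force. We extend $u'$ from $\cJ$ to a bounded Lipschitz function on $\reals$. By Chebyshev's inequality, $\Pr(\beta^\top X\notin\cJ)\to0$ uniformly over $\beta\in\cO$. Also $c\le|\beta^\top\mathbf e|\le\|\beta\|\le C$ on $\cO$.

\begin{lemma}\label{lem:design}
\begin{enumerate}[(i)]
\item W.h.p., for all unit $a$ and nonempty $S\subset\{1,\dots,n\}$,
\[
n/2\le\sum_{i=1}^n(a^\top x_i)^2\le2n,\qquad \sum_{i\in S}(a^\top x_i)^2\le C\{d+|S|\log(en/|S|)\}.
\]
\item W.h.p., every unit $a$ has a set $S_a$ with $\sum_{i\in S_a}(a^\top x_i)^2\le Cd$ and $\sum_{i\notin S_a}(a^\top x_i)^4\le Cn$.
\item $\sup_{\beta\in\cB}\sum_{i,j}|H_{ij}|^3\xrightarrow{p}0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} By Theorem 5.39 of \citet{ver}, the singular values of a $k\times d$ matrix with independent isotropic sub-Gaussian rows lie within $C\sqrt d+x$ of $\sqrt k$, with probability at least $1-2e^{-cx^2}$. This gives the first part of (i). For the second, take $x^2=Ck\log(en/k)$ and a union bound over all sets of each size $k$.

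By (i), the $k$th largest of the $(a^\top x_i)^2$ is at most $C\{d/k+\log(en/k)\}$. Let $S_a$ index the $\lfloor d/\log n\rfloor$ largest. Their sum is at most $Cd$, and the squares of the others sum to at most $C(d\log n+n)$. This proves (ii).

For (iii), let $\bar J=\Exp J(\beta_0)/n$, whose eigenvalues lie in $[c,C]$. Independence gives $\Exp\|J(\beta_0)/n-\bar J\|_F^2\le Cd^2/n$. As in \eqref{M}, on $\cB$ we have
\[
\|J(\beta)-J(\beta_0)\|_F^2/n^2\le C(d/n)\sum_i(x_i^\top\Delta)^2\le C_Ld^2/n .
\]
Thus $\Omega=nJ^{-1}-\bar J^{-1}$ satisfies $\|\Omega\|\le C$ and $\|\Omega\|_F^2=O_P(d^2/n)$, uniformly on $\cB$. Hence
\[
\sum_{i,j}|x_i^\top\Omega x_j/n|^3\le C(d/n)\|\Omega\|_F^2=O_P(d^3/n^2).
\]
Finally, (B) gives $\Exp\sum_{i,j}|X_i^\top\bar J^{-1}X_j/n|^3\le C(d^3/n^2+d^{3/2}/n)\to0$. \hfill$\bullet$

\begin{lemma}\label{lem:est}
For suitable $c_*$ and $c$ in the definitions of $\cN$ and $\cY$, the following hold. In (i) and (ii) we condition on a design satisfying Lemma~\ref{lem:design}(i)--(ii).
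\begin{enumerate}[(i)]
\item $\Pr(\cT)\to1$ and $\Pr(\cT\setminus\cY)\le\exp(-n^{3/4})$.
\item W.h.p.\ the equations $T=0$ and $T=\xi$ have unique roots $\beta_n$ and $\tilde\beta$ in $\cN$, and
\[
\lim_{L\to\infty}\liminf_n\Pr(\beta_n\in\cB,\ \tilde\beta\in\cB)=1 .
\]
\item W.h.p.\ each $\beta_n^\top x_i$ is more than $n^{-4}$ away from every other $\beta_n^\top x_j$ and from every cut point in (E).
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} Put $e_i=Y_i-m(\beta_0^\top x_i)$. These errors have uniformly exponential tails, so $\Pr(\cT)\to1$. For small $c_*$ and $\beta\in\cN$,
\[
-\nabla T(\beta)\succeq2cnI-\sum_iu''(\eta_i)e_ix_ix_i^\top .
\]
Evaluate the last sum as a quadratic form at a unit vector $a$. On $\cT$, the indices in $S_a$ contribute $O(d\log^2n)=o(n)$. Given $\cT$, the $e_i$ are independent, are bounded by $2\log^2n$, and have means $O(n^{-10})$. By Hoeffding's inequality, the other indices contribute more than $cn/2$ with probability at most $2\exp(-c'n/\log^4n)$. The form has a polynomial Lipschitz constant in $(\beta,a)$. A union bound over a net of $n^{Cd}$ pairs proves (i).

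For (ii), let $\Delta_1=J(\beta_0)^{-1}T(\beta_0)$. Then $x_i^\top\Delta_1=\sum_ja_{ij}e_j$, where $\sum_ja_{ij}^2+|a_{ii}|\le Cd/n$. So $\Exp|x_i^\top\Delta_1|^k\le C_k(d/n)^{k/2}$. Taking $k=8$ shows that $\max_i|x_i^\top\Delta_1|\xrightarrow{p}0$. Taylor expansion gives
\[
T(\beta_0+\Delta_1)=\sum_{i,j}x_iu''(\beta_0^\top x_i)a_{ij}e_ie_j+\sum_ix_i\,O\{(1+|e_i|)(x_i^\top\Delta_1)^2\}.
\]
We have $\|\sum_ix_if_i\|\le\sqrt{2n}\|f\|$ for any vector $f$. So the second sum is $O_P(d)$, and the mean of the first is $O(d)$. The total variance of the first is at most $C\sum_{i,j}\|x_i\|^2a_{ij}^2=O(d^2)$. Hence $T(\beta_0+\Delta_1)=O_P(d)$.

A ball of radius $O_P(d/n)$ about $\beta_0+\Delta_1$ lies in $\cN$ w.h.p., since $d^{3/2}/n\to0$. By strong concavity on $\cY$, each equation has a unique root $\beta_0+\Delta_1+\Delta_2$ in $\cN$, with $\|\Delta_2\|=O_P(d/n)$. Lemma~\ref{lem:design}(ii) gives
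\[
\sum_i(x_i^\top\Delta_2)^4=O_P(d^4/n^3+d^6/n^4)=o_P(d^3/n^2).
\]
With the moment bounds for $k=4$ and $k=8$, this proves (ii).

For (iii), call a data set good if $\cY$ holds, $\beta_n\in\cO$, $\max_l|x_l^\top(\beta_n-\beta_0)|\le c_*/2$, and the almost sure bounds in (A) and (B) hold. The data are good w.h.p. Fix $i\ne j$, and fix all the data except $z=\mathbf e^\top x_i$. Let $z,z'$ be good values, with roots $\beta,\beta'$. By (A) and (C), $|z-z'|\le C$. So $\beta'$ lies in the set $\cN$ belonging to $z$. The scores $T_z$ and $T_{z'}$ differ in one summand, and therefore
\[
cn\|\beta-\beta'\|\le\|T_z(\beta')-T_{z'}(\beta')\|\le C\sqrt d\,(\log^2n)\,|z-z'| .
\]
Between the two data sets, $\beta_n^\top(x_i-x_j)$ thus changes by $(z-z')\{\beta_0^\top\mathbf e+o(1)\}$. The good $z$ with $|\beta_n^\top(x_i-x_j)|\le n^{-4}$ therefore form a set of diameter at most $Cn^{-4}$.

The conditional density of $(z,Y_i)$ given the other data is at most $K\sup_{\theta\in u(\cJ)}\exp\{y\theta-b(\theta)\}$, which is integrable in $y$. So the probability of good data with this near tie is at most $Cn^{-4}$. The same argument applies to a cut point. Sum over at most $2n^2$ pairs. \hfill$\bullet$

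\medskip
In the next two lemmas, the link is noncanonical or the design is smooth. Put $\cE=\reals^d$ for type 3, $\cE=\mathbf e^\perp$ for type 2, and $\cE=\{a:\Exp a^\top X=0\}$ for type 1. In the last two cases $\reals^d=\cE\oplus\reals a_\beta$, where $c\le\|a_\beta\|\le C$ and $u'(\beta^\top X)a_\beta^\top X=1$ whenever $\beta^\top X\in\cJ$. For type 2 the vector $a_\beta$ is a multiple of $\beta$, and for type 1 it gives the intercept.

\begin{lemma}\label{lem:anti}
For large $n$, all $\beta\in\cO$ and all unit $a\in\cE$, the law of $F=u'(\beta^\top X)a^\top X$ dominates a measure on $[-C,C]$ with mass at least $c$ and density at most $C$.
\end{lemma}

\noindent\textbf{Proof:} For type 1 this follows from smoothness and Chebyshev's inequality. Otherwise, condition on $(I-\mathbf e\mathbf e^\top)X$. Then $\eta=\beta^\top X$ has density at most $C$, and $a^\top X=\alpha(\omega_0+\omega_1\eta)$ for some $\alpha\ge0$ and a unit vector $\omega$. For type 2 we may take $\omega_1=0$.

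By the definition of the types, $f_\omega(\eta)=u'(\eta)(\omega_0+\omega_1\eta)$ is nonconstant. Its derivatives $f_\omega'$ form a compact family of nonzero analytic functions. By Hurwitz's theorem, their numbers of zeros in $\cJ$ are bounded. By compactness, the Lebesgue measure of $\{\eta\in\cJ:|f_\omega'(\eta)|<\delta\}$ tends to zero with $\delta$, uniformly in $\omega$.

By (B) and the Paley--Zygmund inequality, the event $\{1/2\le|a^\top X|\le C,\ \eta\in\cJ\}$ has probability at least $2c$. On it, $\alpha\ge c$. Remove the part where $|f_\omega'(\eta)|<\delta$, which has probability at most $c$ for small $\delta$. On the rest, a change of variables on each interval of monotonicity bounds the density of $F=\alpha f_\omega(\eta)$. \hfill$\bullet$

\begin{lemma}\label{lem:rank}
Let $G=o(n)$ and $\cS_\cE=\{(\sigma_iu_i'a^\top x_i)_i:a\in\cE\}$. W.h.p., for all $\beta\in\cN\cap\cO$ and all partitions into $G$ nonempty groups, every unit vector of $\cS_\cE$ has distance at least $c/G$ from $\cC$. Consequently $\cC+\cS=\cC\oplus\cS_\cE$ has dimension $G+\dim\cE$.
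\end{lemma}

\noindent\textbf{Proof:} With $c,C$ from Lemma~\ref{lem:anti}, cover $[-C-1,C+1]$ by consecutive intervals of length $\delta/G$. Consider the unions of at most $5G$ of these intervals; there are $e^{O(G)}$ of them. If $\delta$ is a small constant, $F$ lies in $[-C,C]$ and outside any given union with probability at least $c/2$. Apply Hoeffding's inequality, with a union bound over these sets and over an $n^{-4}$-net of pairs $(\beta,a)$. Since $G+d\log n=o(n)$, w.h.p.\ at least $cn/4$ observations have this property in every instance.

Given any $G$ numbers, take the intervals that contain them together with two neighbours on each side. It follows that, for every $(\beta,a)$, at least $cn/4$ of the $u_i'a^\top x_i$ are at distance at least $\delta/G$ from all $G$ numbers. So $(\sigma_iu_i'a^\top x_i)_i$, which has norm at most $C\sqrt n$, is at distance at least $c\sqrt n/G$ from $\cC$. For types 1 and 2, the remaining direction $a_\beta$ gives the vector $\sigma\in\cC$. \hfill$\bullet$

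\begin{lemma}\label{lem:aper}
There are subgroups $\cL_\beta\subset\reals^d$, whose nonzero elements have norm at least $c$, with the following properties.
\begin{enumerate}[(i)]
\item For an integer response, $u_i'a^\top x_i\in\mathbb Z$ for all $i$, $\beta\in\cN\cap\cO$ and $a\in\cL_\beta$. For each $\delta>0$ there is $c_\delta>0$ such that w.h.p., whenever $\beta\in\cN\cap\cO$, $\|a\|\le n^9$ and $\dist(a,\cL_\beta)\ge\delta$, at least $c_\delta n$ indices satisfy $\langle u_i'a^\top x_i\rangle\ge c_\delta$.
\item For a continuous response, the same holds with $\cL_\beta=\{0\}$ and with $|\cdot|$ in place of $\langle\cdot\rangle$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} Part (ii) follows from Lemma~\ref{lem:design} and the Paley--Zygmund inequality, applied to the indices outside $S_{a/\|a\|}$.

For (i), it is enough to bound $\Exp\langle u'(\beta^\top X)a^\top X\rangle$ from below. Indeed, the integrand is bounded and has a polynomial Lipschitz constant in $(\beta,a)$. So Hoeffding's inequality and a net of $n^{Cd}$ points transfer the bound to the sample.

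For type 1 take $\cL_\beta=\cL$ and use (D). A nonzero $a\in\cL$ satisfies $\|a\|^2=\Exp(a^\top X)^2\le\Exp(a^\top X)^4\le C\|a\|^4$, so $\|a\|\ge c$.

For type 3 take $\cL_\beta=\{0\}$, and for type 2 take $\cL_\beta=\mathbb Za_\beta$. Write $a=xa_\beta+a'$ with $a'\in\cE$, omitting the first term for type 3. Outside an event of probability $o(1)$, we have $u'(\beta^\top X)a^\top X=x+\|a'\|F$, with $F$ as in Lemma~\ref{lem:anti}. Let $\delta'$ be a small multiple of $\delta$. If $\|a'\|\ge\delta'$, the set of $y\in[-C,C]$ with $\langle x+\|a'\|y\rangle\le\epsilon$ has measure at most $C\epsilon(1+1/\delta')$, and Lemma~\ref{lem:anti} gives the bound. If $\|a'\|<\delta'$, then $\langle x\rangle\ge c\delta$, and the expectation is at least $c\delta-C\delta'-o(1)$.

The argument for type 2 applies equally to a smooth design with a canonical link, where $\cL=\mathbb Za_\beta$. It verifies (D) in that case. \hfill$\bullet$

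\begin{lemma}\label{lem:gauss}
Under a standard Gaussian law conditioned on a compact convex set with nonempty interior, every smooth real function $f$ satisfies
\[
\Var f\le\Exp\|\nabla f\|^2,\qquad \Exp e^{f-\Exp f}\le\Exp e^{\|\nabla f\|^2}.
\]
If $\|\nabla f\|^2\le f/2$, then $\Exp e^f\le e^{2\Exp f}$.
\end{lemma}

\noindent\textbf{Proof:} The conditioned law is the image of the Gaussian law under a contraction \citep{caf}. So it satisfies the Gaussian Poincar\'e and logarithmic Sobolev inequalities. The second displayed inequality is a consequence of the latter \citep[Theorem 2.1]{bg}. Under the last hypothesis, it gives $\Exp e^f\le e^{\Exp f}\Exp e^{f/2}\le e^{\Exp f}(\Exp e^f)^{1/2}$. \hfill$\bullet$

\end{document}
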